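# Proximal Minimization with Cutting Planes: Convergence of the Entire Sequence and Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proximal minimization algorithm with cutting planes (PMCP) of Lawphongpanich (1991) keeps every cut and moves its prox-center at every iteration, without a descent test. Its original analysis assumes a compact feasible set and gives optimality along a subsequence. This paper considers a Lipschitz convex function which attains its minimum on a closed convex, possibly unbounded, subset of $R^m$. For proximal parameters bounded above and away from zero, the entire sequence is shown to converge to a solution. The best of the first $N$ iterates has error $o(1/N)$, as in exact proximal minimization. The constants depend on $m$, and this cannot be avoided. With feasible sets of diameter at most $\Delta$, subgradients of norm at most $G$ and a constant parameter $c$, the worst-case number of iterations, over all dimensions, needed for accuracy $\varepsilon\le G\Delta/6$ is $\Theta(\Delta^2/(c\varepsilon)+cG^4\Delta^2/\varepsilon^3)$. For nondecreasing parameters $c_k$, a dimension-free rate exists on this class if and only if $\sum 1/c_k=\infty$.

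KEY WORDS: Proximal Minimization, Cutting Planes, Bundle Methods, Rate of Convergence, Lower Bounds

## 1. Introduction

This paper is concerned with the convex program

$$D:\qquad \mathcal L^*=\min_{u\in U}\mathcal L(u),$$

where $U\subseteq R^m$ is closed and convex, $\mathcal L:R^m\to R$ is convex, and the minimum is attained. At each point of $U$ one can compute the value of $\mathcal L$ and a subgradient of Euclidean norm at most $G$. The leading example is a Lagrangian dual, in which $U$ is the nonnegative orthant and

$$\mathcal L(u)=\max_{x\in X}\{f(x)+u\cdot g(x)\},$$

with $X$ compact and $f,g$ continuous.

To solve $D$, Lawphongpanich (1991) introduced PMCP. Its $k$th iteration takes one proximal step, with parameter $c_k$, on the cutting plane approximation of $\mathcal L$, and always accepts the result. The convergence result of that paper (its Theorems 3 and 5) requires $U$ to be compact. It extracts a subsequence of iterations by a sufficient decrease rule. If the subsequence is infinite, its limit points solve $D$, and if it is finite, its last iteration produces a solution. No rate is given, and the iterates themselves are not shown to converge.

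The obstacle is that a step of PMCP can increase both the objective value and the distance to the solution set. The usual theory of inexact proximal steps asks for summable errors, and PMCP has no test with which to enforce this. The main result below is that, in finite dimension, the errors which matter are summable automatically. Write

$$\varepsilon_N=\min_{k\le N}\mathcal L(u^k)-\mathcal L^*$$

for the error of the best of the iterates $u^1,\dots,u^N$. Theorem 6 shows that, when $0<c\le c_k\le\theta c$, the entire sequence converges to a solution, whether or not $U$ is bounded, and

$$\varepsilon_N\le C(m,\theta)\,\frac{R^2/c+cG^2}{N},\qquad \varepsilon_N=o(1/N).$$

Here $R$ is the distance from $u^1$ to the solution set. In particular, a solvable Lagrangian dual needs no artificial bound on its multipliers. Theorems 7 and 8 then determine what remains true uniformly in $m$, for bounded $U$ and nondecreasing $c_k$. For a constant parameter, the worst-case error has the exact order $N^{-1/3}$.

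Section 2 states the algorithm and compares it with related ones. Section 3 treats a fixed dimension, Section 4 gives the dimension-free upper and lower bounds, and Section 5 concludes.

## 2. PMCP and Related Algorithms

The algorithm is as follows.

PROXIMAL MINIMIZATION WITH CUTTING PLANES (PMCP)

**Step 1:** Choose $u^1\in U$ and let $k=1$.

**Step 2:** Obtain a subgradient $g^k$ of $\mathcal L$ at $u^k$ and form
$$L^k(u)=\max_{i\le k}\{\mathcal L(u^i)+g^i\cdot(u-u^i)\}.$$

**Step 3:** Compute
$$u^{k+1}=\arg\min_{u\in U}\Big\{L^k(u)+\frac1{2c_k}\|u-u^k\|^2\Big\},$$
increase $k$ by one and repeat from Step 2.

If $u^{k+1}=u^k$, then $u^k$ solves $D$ and the sequence stays there. The stopping rule can therefore be omitted.

**Exact proximal minimization:** With $\mathcal L$ in place of $L^k$ and $c_k=c$, Güler (1991) proved an error bound $O(1/N)$, which improves to $o(1/N)$ when the iterates converge in norm. Each step, however, is itself a nondifferentiable problem.

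**Bundle methods:** These keep the prox-center fixed until a test is passed. With the classical descent test and a fixed parameter, the known bound for Lipschitz functions is $O(\varepsilon^{-3})$ iterations (Kiwiel, 2000, Díaz and Grimmer, 2023, and Liao and Zheng, 2026). Tests which use the target accuracy give $O(\varepsilon^{-2})$ (Liang and Monteiro, 2021, and Liao and Zheng, 2026). Faster rates are known under additional structure, such as piecewise smoothness (Lin and Zhang, 2026). These analyses rely on null steps, which PMCP does not have.

**Methods without null steps:** Sugishita et al. (2021) studied an incremental version of PMCP with limited memory. For a constant parameter they obtained only approximate optimality, and their proof that the iterates converge requires square summable parameters. Ouorou (2020) gave an accelerated version whose bounds contain the accumulated errors of the approximation. To my knowledge, neither Theorem 6 nor the sharp bounds of Section 4 have been published.

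| Algorithm, fixed $c$ | Prox-center moves | Iterations for accuracy $\varepsilon$ |
|---|---|---|
| Exact proximal minimization | always | $O(\varepsilon^{-1})$ |
| Classical bundle method | after a descent test | $O(\varepsilon^{-3})$ |
| Bundle method with a tolerance | after a test using $\varepsilon$ | $O(\varepsilon^{-2})$ |
| PMCP, fixed $m$ (Theorem 6) | always | $O(\varepsilon^{-1})$ |
| PMCP, all $m$, bounded $U$ (Corollary 9) | always | $\Theta(\varepsilon^{-3})$ |

Table 1: Iteration bounds. Only in the fourth row does the constant depend on $m$.

From here through the proof of Theorem 7, subtract a constant from $\mathcal L$ so that $\mathcal L^*=0$. Let $u^*$ denote a solution and put

$$w^{k+1}=L^k(u^{k+1}),\qquad d_k=\|u^{k+1}-u^k\|.$$

Since $L^k\le L^{k+1}\le\mathcal L$,

$$L^k(u^*)\le0\qquad\text{and}\qquad L^k(u^j)\le w^j\quad\text{for } j>k. \tag{1}$$

**Lemma 1.** *For all $k$ and all $y\in U$,*

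$$\|u^{k+1}-y\|^2+d_k^2+2c_k\big(w^{k+1}-L^k(y)\big)\le\|u^k-y\|^2, \tag{2}$$

$$\mathcal L(u^k)-w^{k+1}\le Gd_k\le c_kG^2. \tag{3}$$

**Proof:** The objective in Step 3 is strongly convex with modulus $1/c_k$, which gives (2). The first inequality in (3) comes from evaluating the $k$th cut at $u^{k+1}$. Taking $y=u^k$ in (2) then gives $d_k^2\le c_k(\mathcal L(u^k)-w^{k+1})\le c_kGd_k$, which is the second. □

## 3. Convergence of PMCP in a Fixed Dimension

In this section, $0<c\le c_k\le\theta c$ for all $k$. Unless stated otherwise, $C$ denotes a constant which depends only on $m$ and $\theta$ and may change from line to line. The *length* of a finite sequence of vectors or numbers $y_1,\dots,y_n$ is $\sum_{i=2}^n\|y_i-y_{i-1}\|$.

By (1) and (2), the distance to a solution can increase only when $w^{k+1}<0$. The plan is to show that $w^k\le-\delta$ occurs only $O(\delta^{-\alpha})$ times, for some $\alpha<1$. Lemma 2 shows that few such iterates fit on a short path. Lemmas 3 and 4 show that many of them do lie on a short path.

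**Lemma 2.** *Let $\gamma_0=1$ and $\gamma_m=\gamma_{m-1}/(3m+1)$. Suppose that $y_1,\dots,y_n\in R^m$ has length at most $\Lambda$, and that vectors $g_i$ with $\|g_i\|\le1$ satisfy*

$$(g_i-g_j)\cdot(y_i-y_j)\ge1\qquad\text{for all } i\ne j. \tag{4}$$

*Then $n\le C(1+\Lambda)^{1-\gamma_m}$.*

**Proof:** Use induction on $m$. For $m=0$, (4) forces $n\le1$. For $m\ge1$, let $r=(1+\Lambda)^{1/(3m+1)}$. Cut the sequence, according to accumulated length, into at most $1+\Lambda/r\le2(1+\Lambda)/r$ consecutive blocks of length at most $r$. Call a block *thin* if some unit vector $e$ satisfies $|(g_i-g_j)\cdot e|\le1/(2r)$ for all $i,j$ in it. Otherwise call it *thick*.

In a thin block, the direction $e$ contributes at most $1/2$ to the left side of (4). So, with $\Pi$ the projection onto $e^\perp$, the pairs $(2\Pi y_i,\Pi g_i)$ satisfy (4) in dimension $m-1$. By induction, the block has at most $Cr^{1-\gamma_{m-1}}$ terms.

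In a thick block, the convex hull of the $g_i$ has width greater than $1/(2r)$ in every direction. By the theorem of John (1948), a convex body in $R^m$ contains an ellipsoid whose $m$-fold dilation about its center contains the body. The hull therefore contains a ball of radius $\rho=1/(4mr)$.

Consider two thick blocks, possibly the same, whose balls have centers within $\rho$ of each other. Let $y\ne y'$ be points of the first and the second block, and let $e=(y-y')/\|y-y'\|$. Choose $i$ in the first block minimizing $g_i\cdot e$, and $j$ in the second maximizing $g_j\cdot e$. Then $(g_i-g_j)\cdot e\le-\rho$. Since $\|y_i-y\|\le r$ and $\|y_j-y'\|\le r$,

$$0\le(g_i-g_j)\cdot(y_i-y_j)\le-\rho\|y-y'\|+4r.$$

Hence $\|y-y'\|\le16mr^2$.

The centers lie in the unit ball, which can be covered by $Cr^m$ sets of diameter $\rho$. By (4), the $y_i$ are at least $1/2$ apart. So the thick blocks with centers in one covering set contain at most $Cr^{2m}$ terms in all. Adding the two kinds of blocks gives

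$$n\le C(1+\Lambda)r^{-\gamma_{m-1}}+Cr^{3m}\le C(1+\Lambda)^{1-\gamma_m}.\qquad\square$$

In exact proximal minimization, the distance to any later iterate is nonincreasing until that iterate is reached. Bounded sequences and curves in $R^m$ with this *self-contracted* property have finite length (Manselli and Pucci, 1991, and Daniilidis et al., 2015). The next definition relaxes the property so that it covers PMCP.

A *chain* is a sequence of points $y_1,\dots,y_n\in R^m$, with *levels* $a_i\in R$ and weights $p_i\in[1,\theta]$, such that

$$\|y_i-y_j\|^2+p_i(a_i-a_j)\le\|y_{i-1}-y_j\|^2\qquad\text{for }1<i\le j\le n. \tag{5}$$

By (1) and (2), consecutive iterates $u^k$, $k\ge2$, form a chain with levels $2cw^k$ and weights $c_{k-1}/c$. Summing (5) gives

$$\sum_{i=h+1}^jp_i(a_i-a_j)\le\|y_h-y_j\|^2\qquad\text{for } h\le j. \tag{6}$$

Three operations turn a chain into a chain:

1. restriction to an interval of indices;
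2. replacement of $a_i$ by $a_i+\kappa i+\kappa'$, where $\kappa\ge0$;
3. deletion of all terms whose level exceeds a given number.

The first two are immediate. For the third, fix a retained $j$ and add the inequalities (5) from one retained index to the next. Each deleted index $i$ contributes a term $p_i(a_i-a_j)>0$, which can be dropped.

Let $E$ be a subspace of $R^m$, and let $P$ and $P^\perp$ be the projections onto $E$ and $E^\perp$. For $s>0$, a chain with $n$ terms is *$(E,s)$-bounded* if

$$\operatorname{diam}\{y_i\}\le s,\qquad \operatorname{length}(Py_1,\dots,Py_n)\le s,\qquad n\,(\max_i a_i-\min_i a_i)\le s^2 .$$

**Lemma 3.** *Let $K$ be a positive integer. Consider an $(E,s)$-bounded chain with $n\ge4K$ terms and $\operatorname{diam}\{P^\perp y_i\}\le s/K$. There are at most $K$ subsequences, lying in disjoint intervals of indices, which together contain at least $n/4$ terms. Each of them has at most $10\theta n/K$ terms and, with new levels, is an $(E,100\theta s/K)$-bounded chain.*

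**Proof:** Put

$$r=s/K,\qquad W=n/K,\qquad \kappa=256r^2/W^2,\qquad \beta=257r^2/W.$$

The new levels $b_i=a_i+\kappa i$ lie in an interval of length $s^2/n+\kappa n=K\beta$. Partition it into $K$ subintervals of length $\beta$. Group the indices $i$ according to the subinterval which contains $\lambda_i=\min_{j\ge i}b_j$. Since $\lambda_i$ is nondecreasing, each group is an interval of indices.

Consider a group $\{h,\dots,j\}$, and let $\tau$ be the left end of its subinterval. Then $b_i\ge\tau$ throughout the group. Also $b_j=\lambda_j\le\tau+\beta$, because either $j=n$ or $\lambda_{j+1}>\lambda_j$. Let $q=j-h$, and let $\ell r$ be the length of $Py_h,\dots,Py_j$. The group has diameter at most $(\ell+1)r$, and the numbers $\ell$ of all the groups add up to at most $K$. Substituting $a_i-a_j=(b_i-\tau)+\kappa(j-i)-(b_j-\tau)$ in (6) gives

$$\sum_{i=h+1}^j(b_i-\tau)+\frac{\kappa q(q-1)}2\le(\ell+1)^2r^2+\theta q\beta. \tag{7}$$

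Let $\omega=q/W$. If $q\ge2$, then (7) implies $64\omega^2\le(\ell+1)^2+257\theta\omega$, and so

$$\omega\le\frac{257\theta}{64}+\frac{\ell+1}8\le5\theta+\frac\ell8 .$$

The same bound is trivial when $q\le1$.

Discard the first term of every group. This removes at most $K\le n/4$ terms. Next discard the groups with $\ell>40\theta$. They satisfy $\omega\le\ell/4$, so this removes at most $WK/4=n/4$ further terms.

Each remaining nonempty group has $\omega\le10\theta$. By (7), its nonnegative numbers $b_i-\tau$ add up to at most

$$(41^2+2570)\theta^2r^2\le5000\,\theta^2r^2.$$

Delete from it the terms with $b_i-\tau>10^4\theta^2r^2/q$. At least half of its $q$ terms survive, and with the levels $b_i$ they form an $(E,100\theta r)$-bounded chain. At least $n/4$ terms survive in all. □

**Lemma 4.** *For each $\eta\in(0,1)$ there is a constant $C=C(m,\theta,\eta)$ such that every $(E,s)$-bounded chain with $n\ge1$ terms has a subsequence with at least $n^{1-\eta}/C$ terms and length at most $Cn^\eta s$.*

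**Proof:** Fix an integer $K$ with $(10\theta/K)^\eta\le1/(200\theta)$. The claim is proved with the constant $C_\nu=(8\theta K)^{m-\nu}$, where $\nu=\dim E$, by downward induction on $\nu$ and, for fixed $\nu$, by induction on $n$. If $\nu=m$, take the whole chain. If $\nu<m$ and $n<8K$, take a single term. Otherwise, let $h$ be the smallest index for which $\{P^\perp y_h,\dots,P^\perp y_n\}$ has diameter at most $s/K$.

*Case 1: $h-1\ge n/2$.* There are $j,j'\ge h-1$ such that $z=y_j-y_{j'}$ satisfies $\|P^\perp z\|>s/K$. Consider the real sequence $\|y_i-y_j\|^2$, $1\le i\le h-1$. It lies in $[0,s^2]$, and by (5) its increases add up to at most $\theta s^2$. Its length is therefore at most $3\theta s^2$. The same holds with $j'$ in place of $j$.

The difference of these two sequences is $2y_i\cdot z$ plus a constant, up to sign. So $(y_i\cdot z)$ has length at most $3\theta s^2$. The sequence $(y_i\cdot Pz)$ has length at most $s\|z\|\le s^2$. With $e=P^\perp z/\|P^\perp z\|$, it follows that $(y_i\cdot e)$ has length at most $4\theta Ks$.

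Thus the first $h-1$ terms form an $(E',5\theta Ks)$-bounded chain, where $E'$ is spanned by $E$ and $e$. The claim for $\nu+1$ provides a subsequence with at least $(n/2)^{1-\eta}/C_{\nu+1}$ terms and length at most $5\theta KC_{\nu+1}n^\eta s$. This suffices.

*Case 2: $h-1<n/2$.* Apply Lemma 3 to $y_h,\dots,y_n$, which has more than $n/2\ge4K$ terms. It yields at most $K$ chains, with $n_t\le10\theta n/K<n$ terms each and $\sum_tn_t\ge n/8$. Apply the induction hypothesis to each of them and concatenate the resulting subsequences. The number of terms is at least

$$\frac1{C_\nu}\sum_tn_t^{1-\eta}\ge\frac{n}{8C_\nu}\Big(\frac{10\theta n}K\Big)^{-\eta}\ge\frac{n^{1-\eta}}{C_\nu}.$$

Each junction adds at most $s$ to the length, so the length is at most

$$K\,C_\nu\Big(\frac{10\theta n}K\Big)^\eta\frac{100\theta s}K+Ks\le\tfrac12C_\nu n^\eta s+Ks\le C_\nu n^\eta s.\qquad\square$$

The next lemma applies both estimates to PMCP. Let

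$$\alpha=\frac{1-\gamma_m}{1-\gamma_m/2}\in(0,1).$$

**Lemma 5.** *Let $I$ be a finite interval of indices $k\ge2$, let $\tau\in R$, and let $J=\{k\in I:w^k\le\tau\}$. Suppose that $\delta,s>0$ satisfy*

$$\mathcal L(u^k)\ge\tau+\delta\ \ (k\in J),\qquad \operatorname{diam}\{u^k:k\in J\}\le s,\qquad 2c\sum_{k\in J}(\tau-w^k)\le s^2.$$

*Then $|J|\le C(1+Gs/\delta)^\alpha$.*

**Proof:** Assume that $n=|J|\ge2$. The points $u^k$, $k\in J$, form a chain with levels $2c(w^k-\tau)$. Number its terms $1,\dots,n$. Then $a_i\le0$ and $\sum|a_i|\le s^2$, so (6) with $h=1$ gives

$$(j-1)|a_j|\le s^2+\theta\sum_i|a_i|\le2\theta s^2.$$

The last $\lfloor n/2\rfloor$ terms therefore have $|a_j|\le4\theta s^2/n$ and form a $(\{0\},2\theta s)$-bounded chain. Lemma 4, with $\eta=\gamma_m/4$, gives a subsequence with at least $n^{1-\eta}/C$ terms and length at most $Cn^\eta s$.

For $i<j$ in $J$,

$$\mathcal L(u^i)+g^i\cdot(u^j-u^i)\le w^j\le\mathcal L(u^j)-\delta,\qquad \mathcal L(u^j)+g^j\cdot(u^i-u^j)\le\mathcal L(u^i).$$

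Adding these gives $(g^j-g^i)\cdot(u^j-u^i)\ge\delta$. So Lemma 2 applies to the pairs $(Gu^k/\delta,\ g^k/G)$ of the subsequence, and

$$n^{1-\eta}\le C(1+n^\eta Gs/\delta)^{1-\gamma_m}\le Cn^\eta(1+Gs/\delta)^{1-\gamma_m}.$$

Solving for $n$ completes the proof. □

The main theorem follows. Write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$. The passage from (a) to (b) is the standard quasi-Fejér argument (see Combettes, 2001).

**Theorem 6.** *Let $U\subseteq R^m$ be closed and convex, let $D$ have a solution, and suppose that $\|g^k\|\le G$ and $0<c\le c_k\le\theta c$ for all $k$. Let $R$ be the distance from $u^1$ to the solution set. Then, with $C$ depending only on $m$ and $\theta$:*

*(a) $\sum_{k\ge2}(\mathcal L^*-w^k)_+\le CG(R+cG)$.*

*(b) The entire sequence $\{u^k\}$ converges to a solution of $D$.*

*(c) $\varepsilon_N\le C(R^2/c+cG^2)/N$ for every $N$, and $N\varepsilon_N\to0$.*

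**Proof:** For any solution $u^*$, (1) and (2) give

$$\|u^{k+1}-u^*\|^2+d_k^2+2cw^{k+1}_+\le\|u^k-u^*\|^2+2\theta c\,w^{k+1}_-. \tag{8}$$

(a) Let $u^*$ be the solution nearest to $u^1$. Fix $T$ such that $Z=\sum_{k=2}^Tw^k_-$ is positive; if there is none, (a) is trivial. Put $\sigma^2=R^2+2\theta cZ$. By (8), the points $u^1,\dots,u^T$ lie within $\sigma$ of $u^*$. By (3), $w^k\ge-2G\sigma$ for $2\le k\le T$.

Let $n(\delta)$ be the number of these $k$ with $w^k\le-\delta$. Lemma 5 applies with $\tau=-\delta$ and $s=2\sigma$. Since $\alpha<1$,

$$Z=\int_0^{2G\sigma}n(\delta)\,d\delta\le C\int_0^{2G\sigma}\Big(1+\frac{2G\sigma}\delta\Big)^\alpha d\delta\le CG\sigma .$$

Hence $\sigma^2\le R^2+CcG\sigma$, so that $\sigma\le R+CcG$ and $Z\le CG(R+cG)$. These bounds do not depend on $T$.

(b) For any solution $u^*$, part (a) allows the definition

$$\sigma_h^2=\|u^h-u^*\|^2+2\theta c\sum_{k>h}w^k_- ,$$

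and (8) becomes

$$\sigma_{k+1}^2+d_k^2+2cw^{k+1}_+\le\sigma_k^2. \tag{9}$$

So the iterates are bounded, $d_k\to0$ and $w^k_+\to0$. By (3), $\mathcal L(u^k)\to0$, and every limit point solves $D$. Take $u^*$ to be a limit point. Then $\sigma_k$ is nonincreasing and tends to zero along a subsequence. Therefore $\sigma_k\to0$ and $u^k\to u^*$.

(c) Suppose that $\varepsilon=\varepsilon_N>0$, and let $1\le h\le N$. By (9), at most $\sigma_h^2/(c\varepsilon)$ indices $k>h$ have $w^k>\varepsilon/2$. Let $J$ consist of the other indices in $\{h+1,\dots,N\}$, and let $n=|J|$.

Suppose that $n>\sigma_h^2/(c\varepsilon)$. Then the points indexed by $J$ have diameter at most $2\sigma_h\le2\sqrt{cn\varepsilon}$, and

$$2c\sum_{k\in J}(\varepsilon/2-w^k)\le cn\varepsilon+\sigma_h^2\le2cn\varepsilon .$$

Lemma 5, with $\tau=\delta=\varepsilon/2$ and $s=2\sqrt{cn\varepsilon}$, gives $n\le Cn^{\alpha/2}(1+cG^2/\varepsilon)^{\alpha/2}$. As $\alpha<1$, this implies $n\le C(1+cG^2/\varepsilon)^\alpha$. Whether or not the supposition holds, it follows that

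$$(N-h)\,\varepsilon\le\frac{2\sigma_h^2}c+C\varepsilon\Big(1+\frac{cG^2}\varepsilon\Big)^\alpha. \tag{10}$$

For the first claim, take $h=1$ and the solution nearest to $u^1$. Then $\sigma_1\le R+CcG$ and $\varepsilon\le\mathcal L(u^1)\le GR\le R^2/c+cG^2$, and the claim follows from (10).

For the second, take $u^*=\lim u^k$. Since $\varepsilon_N\to0$ and $\alpha<1$, (10) gives $\limsup N\varepsilon_N\le2\sigma_h^2/c$ for every $h$. By the proof of (b), $\sigma_h\to0$. □

Lawphongpanich (1991) carries out the proof for constant $c_k$, but states only the assumption $\liminf c_k>0$. For completeness, note that when $U$ is compact, $\mathcal L(u^k)\to0$ holds under that weaker assumption, by a classical argument (Kelley, 1960, and Correa and Lemaréchal, 1993). The subgradient inequalities and compactness give

$$\mathcal L(u^k)-w^k\le2G\min_{i<k}\|u^k-u^i\|\to0.$$

Let $c=\inf c_k$, $\Delta=\operatorname{diam}U$ and $t\in(0,1)$. Comparing $u^{k+1}$ with $u^k+t(u^*-u^k)$ in Step 3 gives $w^{k+1}\le(1-t)\mathcal L(u^k)+t^2\Delta^2/(2c)$. Hence $\limsup\mathcal L(u^k)\le t\Delta^2/(2c)$ for every such $t$.

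## 4. Bounds Independent of the Dimension

In this section, $U$ has diameter at most $\Delta$, and $\{c_k\}$ is positive and nondecreasing, possibly unbounded. Let

$$H_N=\sum_{k=1}^N\frac1{c_k}.$$

The proof of the upper bound compares a block of iterates with a point that is found later. This device comes from the analysis of the level method by Lemaréchal et al. (1995).

**Theorem 7.** *Suppose that $\operatorname{diam}U\le\Delta$, $\|g^k\|\le G$, and $\{c_k\}$ is positive and nondecreasing. If $\varepsilon_N\ge\varepsilon>0$, then*

$$H_N\le\Big(1+\frac{8G^2\Delta^2}{\varepsilon^2}+\frac{\Delta^2}{c_1\varepsilon}\Big)\Big(\frac1{c_1}+\frac{17G^2}\varepsilon\Big).$$

**Proof:** Let $\rho=\min\{\varepsilon^2/(8G^2),\,c_1\varepsilon\}$, $n=\lfloor\Delta^2/\rho\rfloor+1$ and $Q=\lfloor N/n\rfloor$. For $k\le N$, put $t_k=\varepsilon-w^{k+1}$. By (3), $t_k\le Gd_k\le c_kG^2$. Define

$$z_q=\max\big(\{\varepsilon\}\cup\{t_k:qn<k\le N\}\big),\qquad q=0,\dots,Q.$$

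Fix $q\ge1$. Write $z=z_q$, $a=1/(16G^2c_{qn})$ and $I=\{(q-1)n+1,\dots,qn\}$. By (1), there is a point $y\in U$ with $L^k(y)\le\varepsilon-z$ for all $k\in I$. Indeed, take $y=u^*$ if $z=\varepsilon$, and otherwise take $y=u^{j+1}$, where $j>qn$ and $t_j=z$. Then (2) gives

$$\|u^k-y\|^2-\|u^{k+1}-y\|^2\ge d_k^2+2c_k(z-t_k),\qquad k\in I. \tag{11}$$

Suppose that $z_{q-1}\le z+az^2$. If $t_k\le z/2$, the right side of (11) is at least $c_kz\ge\rho$. If $t_k>z/2$, it is at least

$$\frac{z^2}{4G^2}-2c_{qn}az^2=\frac{z^2}{8G^2}\ge\rho.$$

Summing over $I$ gives $\Delta^2\ge n\rho$, contrary to the choice of $n$.

So $z_{q-1}>z+az^2$. In particular, $z_{q-1}=t_k$ for some $k\in I$, whence $z\le c_{qn}G^2$ and $az\le1/16$. Therefore

$$\frac1{z_q}-\frac1{z_{q-1}}>\frac a{1+az}\ge\frac1{17G^2c_{qn}} .$$

Summing over $q$ and using $z_Q\ge\varepsilon$ gives $\sum_{q=1}^Q1/c_{qn}\le17G^2/\varepsilon$. Since $\{c_k\}$ is nondecreasing, $H_N\le n\big(1/c_1+\sum_{q=1}^Q1/c_{qn}\big)$, and the result follows. □

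When $\varepsilon\le\min\{G\Delta,c_1G^2\}$, Theorem 7 says that $H_N=O(G^4\Delta^2/\varepsilon^3)$. The next theorem matches this with a linear programming dual. As in the lower bounds of Nemirovski and Yudin (1983), each cut brings in one new coordinate. Here each step also returns an old coordinate to zero, so that the iterates stay in a set of fixed diameter.

**Theorem 8.** *Let $G,\Delta>0$, let $\{c_k\}$ be positive and nondecreasing, and suppose that $N\ge1$ and $\varepsilon$ satisfy*

$$0<\varepsilon\le\min\Big\{\frac{G\Delta}6,\frac{c_1G^2}{64}\Big\},\qquad H_N\le\frac{G^4\Delta^2}{2048\,\varepsilon^3}.$$

*Then, in some dimension, there are a polytope $U$ of diameter at most $\Delta$, a starting point $u^1\in U$, and a maximum $\mathcal L$ of $N$ affine functions with gradients of norm at most $G$, for which $\varepsilon_N>\varepsilon$.*

**Proof:** Let $d=4\varepsilon/G$ and $n=\lfloor\Delta^2/(2d^2)\rfloor$. Then $n\ge1$ and so $n\ge\Delta^2/(4d^2)$. The hypotheses give

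$$d^2/c_1\le\varepsilon/4,\qquad d^2H_N/n\le\varepsilon/2. \tag{12}$$

Take $m=N+n$ and

$$U=\Big\{u\in[0,d]^m:\sum_iu_i\le nd\Big\}.$$

Any two points of $U$ satisfy $\|u-v\|^2\le\|u\|^2+\|v\|^2\le2nd^2\le\Delta^2$.

Set $c_j=c_1$ for $j\le0$. For $i=1,\dots,N$, define

$$t_i=\frac{d^2}n\sum_{j=1}^i\frac1{c_{j-n}},\qquad b_i=t_i+\frac{d^2}{c_i},\qquad a_i=\frac{2\varepsilon+\varepsilon/i-b_i}d .$$

The $t_i$ increase. Since $\{c_k\}$ is nondecreasing,

$$b_i\le t_k\qquad\text{whenever } i+n\le k\le N. \tag{13}$$

By (12), $0<b_i\le2d^2/c_1+d^2H_N/n\le\varepsilon$, and so $\varepsilon/d\le a_i\le3\varepsilon/d$. Let

$$\mathcal L(u)=\max_{i\le N}\varphi_i(u),\qquad \varphi_i(u)=b_i+a_iu_i-\frac d{c_i}u_{i+n}.$$

Each gradient has norm at most $3\varepsilon/d+\varepsilon/(4d)\le G$. Also, $\mathcal L^*\le\mathcal L(0)\le\varepsilon$.

With $e_i$ the unit coordinate vectors, put $y^k=d(e_k+\dots+e_{k+n-1})\in U$ for $k\le N+1$. Then

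$$\varphi_i(y^k)=\begin{cases}2\varepsilon+\varepsilon/i,&k\le i<k+n,\\ t_i,&k-n\le i<k,\\ b_i,&\text{otherwise.}\end{cases} \tag{14}$$

So, for $k\le N$, the only piece active at $y^k$ is $\varphi_k$, and $\mathcal L(y^k)>2\varepsilon\ge\mathcal L^*+\varepsilon$.

It remains to show that PMCP, started at $y^1$, generates the points $y^k$. Suppose that it has generated $y^1,\dots,y^k$, where $k\le N$. Then $L^k=\max_{i\le k}\varphi_i$. Over the nonnegative orthant, the minimizer of $\varphi_k(u)+\|u-y^k\|^2/(2c_k)$ is the positive part of

$$y^k-c_ka_ke_k+de_{k+n}.$$

Since $c_ka_k\ge c_1\varepsilon/d\ge d$, this minimizer is $y^{k+1}$, which lies in $U$. By (13) and (14), $L^k(y^{k+1})=t_k=\varphi_k(y^{k+1})$. Since $L^k\ge\varphi_k$ everywhere, $y^{k+1}$ also solves the problem in Step 3. □

**Corollary 9.** *Fix $G,\Delta>0$. Consider all starting points and all problems $D$, in all dimensions, with $\operatorname{diam}U\le\Delta$ and subgradients of norm at most $G$.*

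*(a) Let $c_k=c$ and $0<\varepsilon\le G\Delta/6$. Up to absolute constant factors, the largest $N$ for which $\varepsilon_N>\varepsilon$ can occur equals*

$$\frac{\Delta^2}{c\varepsilon}+\frac{cG^4\Delta^2}{\varepsilon^3}.$$

*(b) For a positive nondecreasing sequence $\{c_k\}$, the supremum of $\varepsilon_N$ over these problems tends to zero if and only if $\sum_k1/c_k=\infty$.*

**Proof:** (a) Denote the largest $N$ by $N^*$ and the two displayed terms by $A$ and $B$. Since $\sqrt{AB}=G^2\Delta^2/\varepsilon^2\ge1$, Theorem 7 gives

$$N^*\le A+26\sqrt{AB}+153B\le14A+166B.$$

For the lower bound, first take $\mathcal L(u)=2\varepsilon u/\Delta$ on $[0,\Delta]$, with $u^1=\Delta$. Each step has length at most $2c\varepsilon/\Delta$, so $N^*\ge\lceil A/4\rceil\ge1$. If $\varepsilon>cG^2/64$, then $B<4096A$ and this example suffices. Otherwise, Theorem 8 gives $N^*\ge\max\{1,\lfloor B/2048\rfloor\}\ge B/4096$.

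(b) If $H_N\to\infty$, apply Theorem 7. If $H_N$ is bounded, a single sufficiently small $\varepsilon$ satisfies the hypotheses of Theorem 8 for every $N$. □

Part (a) shows that the constant in Theorem 6(c) must depend on $m$. The linear example in its proof shows that the exponent of $N$ in the uniform bound of Theorem 6(c) cannot be improved, even when $m=1$.

## 5. Conclusion

For solvable Lipschitz convex problems in $R^m$, and parameters bounded above and away from zero, PMCP needs neither a descent test nor a compact feasible set. Its entire sequence converges, and its best value converges with the same order as in exact proximal minimization. Uniformly over all dimensions, on sets of bounded diameter and with a constant parameter, the order is exactly $N^{-1/3}$.

The rates proved here concern the best iterate, not the last. The constant obtained in Theorem 6 grows very rapidly with $m$, and its true size is not determined. Convergence of the entire sequence for unbounded $c_k$ is also left open.

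## References

[1] Combettes, P. L., (2001), 'Quasi-Fejérian Analysis of Some Optimization Algorithms,' in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, Elsevier, Amsterdam, 115-152.

[2] Correa, R. and Lemaréchal, C., (1993), 'Convergence of Some Algorithms for Convex Minimization,' *Mathematical Programming*, 62, 261-275.

[3] Daniilidis, A., David, G., Durand-Cartagena, E. and Lemenant, A., (2015), 'Rectifiability of Self-Contracted Curves in the Euclidean Space and Applications,' *Journal of Geometric Analysis*, 25, 1211-1239.

[4] Díaz, M. and Grimmer, B., (2023), 'Optimal Convergence Rates for the Proximal Bundle Method,' *SIAM Journal on Optimization*, 33, 424-454.

[5] Güler, O., (1991), 'On the Convergence of the Proximal Point Algorithm for Convex Minimization,' *SIAM Journal on Control and Optimization*, 29, 403-419.

[6] John, F., (1948), 'Extremum Problems with Inequalities as Subsidiary Conditions,' in *Studies and Essays Presented to R. Courant on his 60th Birthday*, Interscience, New York, 187-204.

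[7] Kelley, J. E., (1960), 'The Cutting-Plane Method for Solving Convex Programs,' *Journal of SIAM*, 8, 703-712.

[8] Kiwiel, K. C., (2000), 'Efficiency of Proximal Bundle Methods,' *Journal of Optimization Theory and Applications*, 104, 589-603.

[9] Lawphongpanich, S., (1991), 'Proximal Minimization Algorithms with Cutting Planes,' Technical Report NPSOR-92-011, Naval Postgraduate School, Monterey, California.

[10] Lemaréchal, C., Nemirovskii, A. and Nesterov, Y., (1995), 'New Variants of Bundle Methods,' *Mathematical Programming*, 69, 111-147.

[11] Liang, J. and Monteiro, R. D. C., (2021), 'A Proximal Bundle Variant with Optimal Iteration-Complexity for a Large Range of Prox Stepsizes,' *SIAM Journal on Optimization*, 31, 2955-2986.

[12] Liao, F.-Y. and Zheng, Y., (2026), 'Revisiting Proximal Bundle Methods: Improved Rates under Hölder Smoothness,' arXiv:2609.15806.

[13] Lin, Z. and Zhang, Z., (2026), 'Proximal Bundle Methods: Global Linear Convergence under Piecewise Smoothness and Universal Acceleration,' arXiv:2609.11480.

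[14] Manselli, P. and Pucci, C., (1991), 'Maximum Length of Steepest Descent Curves for Quasi-Convex Functions,' *Geometriae Dedicata*, 38, 211-227.

[15] Nemirovski, A. S. and Yudin, D. B., (1983), *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York.

[16] Ouorou, A., (2020), 'Fast Proximal Algorithms for Nonsmooth Convex Optimization,' arXiv:2003.08902.

[17] Sugishita, N., Grothey, A. and McKinnon, K., (2021), 'Incremental Cutting-Plane Method and Its Application,' arXiv:2110.12533.
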